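# A Logarithmic Cluster-Size Threshold for Empirical Bayes Predictive Inference in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study predictive density estimation under Kullback–Leibler (KL) loss in Gaussian linear mixed models with known fixed effects and error variances. The $n$ random effects are i.i.d. from an unknown distribution on $[-1,1]$, and the design links them in clusters of at most $m$ effects. The future carries at most $1/r$ times the information of the past, with $r$ fixed. Design columns have norm at most $L$, where $(\log n)^9\le L=n^{o(1)}$. We show that, in the worst case over designs and priors, empirical Bayes prediction has a threshold at $m\asymp r(1+r)\log n$. Below it, the KL risk per effect can be estimated consistently and uniformly over all priors on $[-1,1]$, and minimizing the estimate is oracle optimal. Above it, there are designs without covariate shift on which consistent risk estimation is impossible and every plug-in rule has worst-case regret of order $n$. For rules that factor over clusters, we determine the limiting minimax regret up to a universal constant factor in $m$. When $m/\log n\to\infty$, it equals the entire risk of the uniform prior rule. In contrast, a hierarchical Bayes predictive density has total regret $O(L\log^2n)$ at every cluster size.

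**Keywords:** Empirical Bayes; Kullback–Leibler loss; Predictive density estimation; Risk estimation; Minimax regret; Linear mixed models; Random lattices.

## 1 Introduction

Empirical Bayes (EB) prediction uses past data to choose a distribution for the random effects, and then reports the Bayes predictive density for that choice. We ask in which linear mixed models (LMMs) this strategy can match an oracle who knows the distribution.

After subtracting known fixed effects and standardizing the errors, the past and future observations of an LMM are

$$X=Z\gamma+\epsilon,\qquad Y=\tilde Z\gamma+\tilde\epsilon. \tag{1}$$

The designs $Z,\tilde Z$ are known, and $\epsilon,\tilde\epsilon$ are independent standard normal vectors. Throughout, the effects $\gamma_1,\dots,\gamma_n$ are independent of the errors and i.i.d. from an unknown $g\in\mathcal P$, the set of all distributions on $[-1,1]$. The scale of the effects is absorbed in the designs.

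A predictive density estimate (prde) $\hat p(\cdot\mid X)$ of $Y$ incurs the loss

$$\mathcal L(\gamma,\hat p)=\mathrm{KL}\big(N(\tilde Z\gamma,I)\,\|\,\hat p(\cdot\mid X)\big).$$

Averaging over $X$ gives the risk $R(\gamma,\hat p)$, and averaging also over $\gamma$ gives $R(g,\hat p)$. These are totals, so consistency means an error of $o(n)$. Let $f_h$ denote the marginal density of the data when the effects are i.i.d. from $h$. The Bayes prde for $h$ is $p^h(y\mid x)=f_h(x,y)/f_h(x)$, and the regret of $\hat p$ is

$$\mathrm{Reg}(g,\hat p)=R(g,\hat p)-R(g,p^g)=\mathbb E_g\log\frac{p^g(Y\mid X)}{\hat p(Y\mid X)}. \tag{2}$$

Komaki [2001] and George et al. [2006] established close parallels between this problem and point estimation under quadratic loss. In point estimation, a prior can be selected by minimizing Stein's unbiased risk estimate [Xie et al., 2012], also in crossed designs [Brown et al., 2018]. George et al. [2021] developed a predictive counterpart for Gaussian priors. Mukherjee and Yano [2025] treated non-Gaussian priors in LMMs by using precisely measured units to estimate the KL risk of the other units. Sarkar et al. [2026] extended that method to unknown fixed effects and variance, with scarce replication. In these last two papers, which are the closest to ours, each observation involves a single random effect.

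Models with several random slopes, or with nested or crossed factors, link many effects. For general designs, Fan et al. [2026] study estimation of the prior. Han and Zhang [2026] obtain rates for estimating it under correlated noise, together with quadratic regret bounds against a coordinatewise oracle. These results do not address (2).

We find that the answer depends on the number $m$ of linked effects. Suppose that $\tilde Z'\tilde Z\preceq Z'Z/r$ and that the columns of $Z$ have norm at most $L$, with $(\log n)^9\le L=n^{o(1)}$. Among rules that factor over clusters of linked effects, a class containing every plug-in rule, the minimax regret per effect for the worst design is asymptotically

$$\Big\{\tfrac12\log(1+1/r)-\operatorname{arcsinh}\Big(c\sqrt{(\log n)/m}\Big)\Big\}_+ , \tag{3}$$

in the sense that $c=13$ gives a lower bound and $c=1/34$ an upper bound. The first term is the risk per effect of the uniform prior rule when the future replicates the past.

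The regret therefore vanishes when $m$ is a small multiple of $r(1+r)\log n$. In this range we construct a uniformly consistent KL risk estimate and an oracle optimal plug-in rule. When $m$ is a large multiple, neither exists for the worst design. The obstruction is that the distribution of the effects can have a fine structure that the past does not reveal, although the past and future together do. A hierarchical Bayes prde pays for this uncertainty once, whereas a plug-in rule pays for it in every cluster.

Sec. 2 introduces the designs and the prdes. Sec. 3.1 treats small clusters, Sec. 3.2 treats large clusters, and Sec. 3.3 gives the precise form of (3). Sec. 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 Predictive Density Estimators in Clustered Designs

Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density, $\phi_v$ when $\Sigma=vI$, and $\phi=\phi_1$. Put

$$\ell=\log n,\qquad U(r)=\tfrac12\log(1+1/r).$$

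The letter $C$ denotes universal constants.

### 2.1 Plug-in and Cluster-wise prdes

Join two effects if they both appear in some row of $Z$ or $\tilde Z$. The connected components are the *clusters*. Rows that involve no effect are discarded. Model (1) then splits into independent blocks

$$X_b=Z_b\gamma_b+\epsilon_b,\qquad Y_b=\tilde Z_b\gamma_b+\tilde\epsilon_b .$$

Let $\mathcal D_n(m,L,r)$ be the set of designs that satisfy the following assumptions.

**(A1)** Each cluster contains at most $m$ effects.

**(A2)** Each column of $Z$ has Euclidean norm at most $L$, where $L\ge1$.

**(A3)** $\tilde Z'\tilde Z\preceq r^{-1}Z'Z$.

The blocks may differ from each other and may be rank deficient. Assumption A3 permits covariate shift. The case $\tilde Z=Z/\sqrt r$ is a replicate of the past experiment with $r$ times its error variance. The designs of Mukherjee and Yano [2025] satisfy A1–A3 with $m=1$ and fixed $L$ and $r$.

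A *plug-in* prde is $p^{\hat h}$, where $\hat h$ is any prior chosen using $X$. A prde is *cluster-wise* if

$$\hat p(y\mid X)=\prod_b\hat p_b(y_b\mid X).$$

Each factor may depend on all of $X$. Every plug-in prde is cluster-wise. So is the uniform prior prde

$$p^{\mathsf U}=N\big(\tilde ZZ^+X,\ I+\tilde Z(Z'Z)^+\tilde Z'\big),$$

where $+$ denotes the pseudoinverse. Under A3 its risk is

$$\tfrac12\log\det\{I+\tilde Z(Z'Z)^+\tilde Z'\}\le nU(r). \tag{4}$$

### 2.2 A Hierarchical Bayes prde

We first reduce $\mathcal P$ to a finite set. Moment matching is a standard tool for approximating Gaussian mixtures [Ghosal and van der Vaart, 2001]. Using the sign of the quadrature error gives a one-sided bound that holds at every sample point and for every design.

**Proposition 1** *For $n\ge3$ and $L\ge1$ there is a set $\mathcal N(L)\subset\mathcal P$ with $\log|\mathcal N(L)|\le CL\ell^2$ and the following property. For each $g\in\mathcal P$ there is $g'\in\mathcal N(L)$ such that*

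$$\int\phi(x-F\gamma)\,g^{\otimes n}(d\gamma)\le e^3\int\phi(x-F\gamma)\,g'^{\otimes n}(d\gamma)$$

*for every $x$ and every matrix $F$ with $n$ columns of norm at most $L$.*

Let $\bar L\ge1$ bound the column norms of the matrix obtained by stacking $Z$ on $\tilde Z$. The uniform hyperprior on $\mathcal N(\bar L)$ gives the prde

$$p^{\mathsf H}(y\mid x)=\frac{\sum_{h\in\mathcal N(\bar L)}f_h(x,y)}{\sum_{h\in\mathcal N(\bar L)}f_h(x)} .$$

The usual mixture argument [Yang and Barron, 1999] bounds its regret.

**Proposition 2** *For every such pair of designs, $\sup_{g\in\mathcal P}\mathrm{Reg}(g,p^{\mathsf H})\le C\bar L\ell^2$.*

On $\mathcal D_n(m,L,r)$ we may take $\bar L=L\sqrt{1+1/r}$. So when $L=n^{o(1)}$, the oracle risk per effect is attainable at every cluster size. The question is whether EB rules attain it.

## 3 KL Risk Estimation and Its Limits

### 3.1 Small Clusters

Let $\hat g$ maximize the likelihood $f_h(X)$ over $h\in\mathcal N(L)$. We estimate the KL risk of each candidate $p^h$ by

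$$\hat R(h)=R(\hat g,p^h).$$

This risk depends on the joint law of $(X,Y)$, whereas $\hat g$ is fitted only to the law of $X$. Passing from the second law to the first amounts to lowering the noise variance from $1$ to $r/(1+r)$. The next result bounds the cost of that step. Its proof uses the classical analytic continuation method for backward evolution equations [Krein and Prozorovskaya, 1960]. What matters here is the joint dependence on the dimension and on $r$.

**Proposition 3** *Let $\mu$ be a signed measure on $\mathbb R^d$ with $|\mu|(\mathbb R^d)\le1$. For $r>0$ put $v=r/(1+r)$ and $\theta=\min(r,1)/16$. Then*

$$\|\mu*\phi_v\|_1\le\Big[\exp\Big\{\frac{70\,d}{r(1+r)}\Big\}\,\|\mu*\phi_1\|_1\Big]^{\theta}.$$

**Theorem 1** *Fix $r>0$. Let $L=n^{o(1)}$ and $m\le r(1+r)\ell/280$, and put $e_n=n^{1-\min(r,1)/65}$. For all large $n$, every design in $\mathcal D_n(m,L,r)$ and every $g\in\mathcal P$,*

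$$\mathbb E_g\sup_{h\in\mathcal P}\big|\hat R(h)-\mathcal L(\gamma,p^h)\big|\le e_n. \tag{5}$$

*Consequently, if $\hat h$ minimizes $\hat R$ over a class $\mathcal G\subset\mathcal P$, which need not contain $g$, then*

$$\mathbb E_g\Big\{\mathcal L(\gamma,p^{\hat h})-\inf_{h\in\mathcal G}\mathcal L(\gamma,p^h)\Big\}\le2e_n .$$

*In particular, $\mathrm{Reg}(g,p^{\hat g})\le2e_n$.*

By Jensen's inequality, (5) also holds with $R(\gamma,p^h)$ or $R(g,p^h)$ in place of the loss. No unit is required to be measured more precisely than another.

### 3.2 Large Clusters

We now construct a design on which this approach fails. Fix $s>0$ and set

$$k=\lceil300\,s(1+s)\ell\rceil,\quad d=2k,\quad\lambda=\min\{U(s),1\},\quad\sigma=\frac{e^{\lambda-1}}{2\pi\ell},\quad t=e^{2U(s)-\lambda}.$$

Let $A$ be a $k\times k$ matrix with i.i.d. uniform entries on $[0,1]$. Up to scale, each cluster will have the design

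$$W=t^{-1/2}\begin{pmatrix}\ell^{-1}I&0\\-\sigma^{-1}A&\sigma^{-1}I\end{pmatrix}. \tag{6}$$

This is a model with random slopes and random intercepts. Each of the last $k$ rows is a precise measurement involving its own intercept and $k$ shared slopes. The first $k$ rows measure the slopes roughly.

Let $\Omega=(W'W+\ell^{-6}I)^{-1}$, the posterior covariance under a $N(0,\ell^6I)$ prior. In any dimension, write $w_\Sigma(x)=\sum_j\phi_\Sigma(x+j)$, with the sum over integer vectors $j$. This is the density of $N(0,\Sigma)$ reduced modulo 1.

**Proposition 4** *Fix $s>0$. The columns of $W$ have norm $O(\ell^{3/2})$, $\|W^{-1}\|=O(\ell^2)$, and $\frac12\log\det(2\pi e\Omega)\le dU(s)$. With probability tending to one over $A$,*

$$\int_{[0,1]^d}w_\Omega\log w_\Omega\le n^{-4}. \tag{7}$$

By (7), the past can hardly distinguish Gaussian effects from effects confined to a shifted integer grid. By the determinant bound, an oracle who knows the grid is left with only about $U(s)$ nats of uncertainty per effect.

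This phenomenon comes from lattice coding. Gaussian smoothing of lattices was developed by Micciancio and Regev [2007], and Luzzi et al. [2023] showed that smoothing in total variation is possible down to the entropy limit. Our proof adapts the averaging method of Loeliger [1997] and the hashing bound of Hayashi [2011] to the design (6). To obtain a lower bound for all cluster-wise rules, we give different parts of the support of $g$ different unknown shifts.

**Theorem 2** *Fix $s>r>0$. Let $L\ge\ell^9$ and $m\ge601\,s(1+s)\ell$. For all large $n$ there are a design in $\mathcal D_n(m,L,r)$ with $\tilde Z=Z/\sqrt r$ and a family $\{g_\tau\}\subset\mathcal P$ of finitely supported priors with the following properties.*

*(a) The oracle risk satisfies $\sup_\tau R(g_\tau,p^{g_\tau})\le n\{U(s)+o(1)\}$, whereas*

$$\inf_{\hat p\ \text{cluster-wise}}\ \sup_\tau R(g_\tau,\hat p)\ge n\{U(r)-o(1)\}.$$

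*(b) There is a single $h\in\mathcal P$ such that, with the infimum over all statistics $T$,*

$$\inf_T\sup_{g\in\mathcal P}\mathbb E_g\big|T(X)-R(\gamma,p^h)\big|\ge\frac n2\{U(r)-U(s)-o(1)\}.$$

*The same bound holds for the targets $\mathcal L(\gamma,p^h)$ and $R(g,p^h)$.*

Taking $s$ close to $r$ shows that consistent risk estimation and oracle optimal plug-in prediction both fail once $m\ge602\,r(1+r)\ell$.

If $m/\ell\to\infty$, we may let $s$ grow slowly. On the resulting family the oracle has risk $o(n)$. By Proposition 2 with $\bar L=\ell^9\sqrt{1+1/r}$, so does $p^{\mathsf H}$. Yet no plug-in rule improves, to first order and in the worst case over that family, on the uniform prior rule.

### 3.3 The Minimax Regret

Define

$$V_n=\frac1n\ \sup_{\mathcal D_n(m,L,r)}\ \inf_{\hat p\ \text{cluster-wise}}\ \sup_{g\in\mathcal P}\mathrm{Reg}(g,\hat p).$$

**Theorem 3** *Fix $r>0$. Let $\ell^9\le L=n^{o(1)}$ and $m/\ell\to\kappa\in[0,\infty]$. Then*

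$$\Big\{U(r)-\operatorname{arcsinh}\frac{13}{\sqrt\kappa}\Big\}_+\le\liminf_nV_n\le\limsup_nV_n\le\Big\{U(r)-\operatorname{arcsinh}\frac1{34\sqrt\kappa}\Big\}_+ .$$

*In particular, $V_n\to0$ if $\kappa=0$, and $V_n\to U(r)$ if $\kappa=\infty$.*

The rule behind the upper bound splits the future in two by data fission [Leiner et al., 2025]. It uses the plug-in prde for as much of the future as Theorem 1 allows, and the uniform prior for the remainder.

## 4 Discussion and Future Work

Under the assumptions of Theorem 1, calibration by risk estimation extends from one-way models to arbitrary designs with clusters of size up to a small multiple of $r(1+r)\log n$. Theorem 2 shows that no other risk estimate, and no other way of choosing the prior, extends this range by more than a constant factor. Beyond it, a prde that is optimal for all designs must make the future clusters dependent, as $p^{\mathsf H}$ does. Ignatiadis and Kankanala [2026] show that, for quadratic loss in the sequence model, hierarchical Bayes and plug-in rules have comparable regret guarantees. In the present problem their total regrets can be polylogarithmic and linear, respectively.

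The results have several limitations. We locate the threshold only up to universal constants, and the exponent in Theorem 1 is not optimized. The lower bounds are worst-case statements whose priors vary with $n$. They require $L\ge(\log n)^9$, and we do not settle whether failure can occur with bounded column norms. The upper bounds assume bounded effects and known fixed effects and variances. For $m=1$ they therefore do not subsume the faster rates, under moment conditions, of Mukherjee and Yano [2025] and Sarkar et al. [2026]. Finally, we make no computational claims. It would be useful to find a tractable prde with the guarantee of Proposition 2.

## 5 Appendix

**Proof of Proposition 1.** As a function of one effect $u$, with the others fixed, the likelihood is proportional to $\exp(\alpha_0u-\beta_0u^2/2)$ for some $\alpha_0\in\mathbb R$ and $0\le\beta_0\le L^2$. It suffices to find $g'$ such that the $g$-integral of every such function is at most $e^{3/n}$ times its $g'$-integral. We can then replace $g$ by $g'$ one coordinate at a time.

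Partition $[-1,1]$ into $\lceil L\rceil$ equal intervals. Rescale one interval of positive mass to $[-1,1]$, and let $\nu$ be the conditional law of $g$ on it. The integrands become multiples of $\psi(x)=\exp(\alpha x-\beta x^2/2)$ with $0\le\beta\le1$.

*Step 1: few atoms.* Let $Q=\lceil C\ell\rceil$. If $\nu$ has at most $Q+1$ support points, put $\nu'=\nu$. Otherwise let $\nu'$ be its Gauss–Lobatto rule [Gautschi, 2004, Sec. 1.4]. This is a probability measure on $\pm1$ and $Q-1$ interior nodes $x_i$ that matches the moments of $\nu$ through order $2Q-1$. The Hermite interpolation remainder at these nodes is

$$\frac{\psi^{(2Q)}(\zeta_x)}{(2Q)!}\,(x^2-1)\prod_i(x-x_i)^2,\qquad\zeta_x\in[-1,1].$$

Since $x^2-1\le0$,

$$\int\psi\,d\nu-\int\psi\,d\nu'\le\frac{4^Q}{(2Q)!}\max_{[-1,1]}\big(-\psi^{(2Q)}\big)_+ . \tag{8}$$

Now $\psi^{(2Q)}(x)=\psi(x)\prod_{i=1}^{2Q}(\alpha-\beta x+\sqrt\beta z_i)$, where the $z_i$ are the zeros of the probabilists' Hermite polynomial of degree $2Q$. They satisfy $|z_i|\le3\sqrt Q$.

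If $|\alpha|>3\sqrt Q+1$, all $2Q$ factors have the same sign, so the right side of (8) is zero. Otherwise each factor is at most $8\sqrt Q$ in absolute value, and $\max\psi\le e^{9\sqrt Q}\min\psi$. The right side of (8) is then at most

$$\frac{(256Q)^Qe^{9\sqrt Q}}{(2Q)!}\min\psi\le\frac1n\int\psi\,d\nu',$$

provided the constant in $Q$ is large enough.

*Step 2: locations.* Split each atom between its two neighbors on the grid of mesh $1/n$, preserving its mean. Between these neighbors, $\log\psi$ exceeds its linear interpolant by at most $1/(8n^2)$. By convexity of the exponential, this step costs a factor of at most $e^{1/n}$.

*Step 3: weights.* Reassemble the intervals with their original masses. There are at most $N=2(Q+1)\lceil L\rceil$ atoms. Round their weights up to multiples of $1/(nN)$ and renormalize, which costs a factor of at most $1+1/n$. There are at most $(2n+1)^N$ choices of locations and $\binom{(n+2)N}{N}\le\{e(n+2)\}^N$ choices of weights. This gives the stated cardinality. ∎

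**Proof of Proposition 2.** Let $\bar f$ be the average of $f_h$ over $\mathcal N(\bar L)$. By (2),

$$\mathrm{Reg}(g,p^{\mathsf H})=\mathbb E_g\log\frac{f_g(X,Y)}{\bar f(X,Y)}-\mathbb E_g\log\frac{f_g(X)}{\bar f(X)} .$$

The second expectation is nonnegative. By Proposition 1, the first is at most $3+\log|\mathcal N(\bar L)|$. ∎

**Proof of Proposition 3.** For $\operatorname{Re}z>0$ let $\phi_z(x)=(2\pi z)^{-d/2}e^{-|x|^2/(2z)}$. Then $\|\phi_z\|_1=(|z|/\operatorname{Re}z)^{d/2}$. Fix a function $\psi$ with $|\psi|\le1$, and put

$$F(z)=\int\psi\,(\mu*\phi_z),\qquad\varepsilon=\|\mu*\phi_1\|_1\le1 .$$

The function $F$ is holomorphic. Since $\phi_z=\phi_1*\phi_{z-1}$ when $\operatorname{Re}z>1$,

$$|F(z)|\le\Big(\frac{|z|}{\operatorname{Re}z}\Big)^{d/2},\qquad |F(z)|\le\varepsilon\Big(\frac{|z-1|}{\operatorname{Re}z-1}\Big)^{d/2}\ \text{ if }\operatorname{Re}z>1. \tag{9}$$

Suppose first that $r\le3$. The function $z^{-d/2}F(z)$ is bounded on the strip $v/2\le\operatorname{Re}z\le2$. Its modulus is at most $(2/v)^{d/2}$ on the left edge and at most $\varepsilon$ on the right edge. The three-lines theorem gives

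$$|F(v)|\le2^{d/2}\varepsilon^{v/(4-v)}\le2^{d/2}\varepsilon^\theta .$$

In this range $70\,\theta/\{r(1+r)\}\ge70/192>\frac12\log2$, so the claimed bound holds for $|F(v)|$.

Suppose next that $r>3$, and put $\delta=1-v<1/4$. By (9), $|F|\le e^{4d\delta^2}$ on the disc $|z-1|\le2\delta$, and $|F|\le\varepsilon$ on its radius $[1,1+2\delta]$. Slit the disc along this radius. A square root maps the slit disc to a half disc, and shows that the harmonic measure of the slit at $v$ is

$$1-(4/\pi)\arctan(2^{-1/2})>1/5 .$$

Subharmonicity of $\log|F|$ gives $|F(v)|\le e^{4d\delta^2}\varepsilon^{1/5}$. Here $\theta=1/16$ and $4\delta^2\le70\,\theta/\{r(1+r)\}$, so the claimed bound holds again. Taking the supremum over $\psi$ completes the proof. ∎

**Proof of Theorem 1.** Rotate $X_b$ and $Y_b$ separately and drop the coordinates that are pure noise. This changes neither the likelihood ratios nor the losses of the $p^h$. We may thus assume that each of $X_b,Y_b$ has dimension at most $m=O(\ell)$. All bounds below are uniform in $g$ and in the design.

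*Step 1: the law of the past.* Let $\Delta_b(h)$ be the total variation distance between the laws of $X_b$ under $g$ and $h$. Their Hellinger affinity is at most $\{1-\Delta_b^2(h)\}^{1/2}$. Proposition 1 gives $f_{\hat g}(X)\ge e^{-3}f_g(X)$. By Markov's inequality, for $h\in\mathcal N(L)$,

$$\mathbb P_g(\hat g=h)\le e^{3/2}\,\mathbb E_g\sqrt{f_h(X)/f_g(X)}\le\exp\Big\{\tfrac32-\tfrac12\sum_b\Delta_b^2(h)\Big\}.$$

Hence $\mathbb E_g\exp\{\frac12\sum_b\Delta_b^2(\hat g)\}\le e^{3/2}|\mathcal N(L)|$, and

$$\mathbb E_g\sum_b\Delta_b^2(\hat g)\le3+2\log|\mathcal N(L)|=n^{o(1)}. \tag{10}$$

*Step 2: the joint law.* Let $\tilde\Delta_b(h)$ be the corresponding distance for $(X_b,Y_b)$. If $F'F\preceq G'G$, then $F=BG$ for a contraction $B$. A $N(G\gamma,I)$ observation can therefore be turned into a $N(F\gamma,I)$ observation by applying $B$ and adding independent $N(0,I-BB')$ noise. By A3, it follows that $(X_b,Y_b)$ can be simulated from a $N(Z_b\gamma_b,vI)$ observation, where $v=r/(1+r)$.

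Apply Proposition 3 to half the difference of the laws of $Z_b\gamma_b$ under $g$ and $h$. The bound on $m$ gives $\tilde\Delta_b(h)\le\{n^{1/4}\Delta_b(h)\}^\theta$. There are at most $n$ clusters, so (10) and the inequalities of Hölder and Jensen yield

$$\mathbb E_g\sum_b\tilde\Delta_b(\hat g)\le n^{\theta/4}\,n^{1-\theta/2+o(1)}=n^{1-\theta/4+o(1)}. \tag{11}$$

*Step 3: the risk.* Put $\psi_b(h)=-\log p^h(Y_b\mid X_b)$. Up to an additive constant that depends only on the design,

$$\mathcal L(\gamma,p^h)=\sum_b\mathbb E\{\psi_b(h)\mid\gamma,X\}. \tag{12}$$

Let $M=mL\sqrt{1+1/r}+\ell=n^{o(1)}$. For every $\gamma\in[-1,1]^n$, the mean of $(X_b,Y_b)$ has norm at most $M-\ell$. Since $p^h$ is a mixture of normal densities,

$$0\le\psi_b(h)\le m+(|Y_b|+M)^2/2 .$$

Let $\bar\psi_b=\psi_b\,1\{|(X_b,Y_b)|\le M\}$, which lies in $[0,3M^2]$. Gaussian tail bounds give $\mathbb E\sup_h\{\psi_b(h)-\bar\psi_b(h)\}\le n^{-2}$ under every prior in $\mathcal P$. Therefore

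$$\sup_h|\hat R(h)-R(g,p^h)|\le3M^2\sum_b\tilde\Delta_b(\hat g)+2/n. \tag{13}$$

*Step 4: the loss.* On the event $|(X_b,Y_b)|\le M$, consider the Gaussian log-likelihoods of $X_b$ and of $(X_b,Y_b)$, without their normalizing constants. As functions of $\gamma_b$, they take values in $[-2M^2,0]$ and are $2M^2$-Lipschitz in the supremum norm.

Put $\delta=n^{-1/3}$. Move the mass of $h$ to a grid with mesh at most $\delta$ and at most $3/\delta$ points, and call the result $h_1$. Both log marginal densities change by at most $2M^2\delta$.

Next raise each grid weight, including the zero weights, to the next value in $\{\delta^2e^{-2M^2+i\delta}:i=0,1,\dots\}$. The resulting measure $h_2$ satisfies $h_1\le h_2\le e^\delta h_1+\rho$, where $\rho$ has mass at most $3\delta e^{-2M^2}$. The likelihoods lie in $[e^{-2M^2},1]$. Expanding the product measure therefore shows that both marginals increase by a factor of at most $1+Cm\delta$. Normalizing $h_2$ does not change their ratio.

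Thus a set of priors of log cardinality $O(\ell/\delta)$ approximates every $\bar\psi_b(h)$ within $CM^2\delta$, simultaneously for all $b$. The clusters are independent, so Hoeffding's maximal inequality gives

$$\mathbb E_g\sup_h\Big|\sum_b\{\bar\psi_b(h)-\mathbb E_g\bar\psi_b(h)\}\Big|=O\big(M^2n\delta+M^2\sqrt{n\ell/\delta}\big)=n^{2/3+o(1)}.$$

By (12) and conditional Jensen, the same bound holds for $\mathbb E_g\sup_h|\mathcal L(\gamma,p^h)-R(g,p^h)|$. Together with (11) and (13), this proves (5), because $\theta/4=\min(r,1)/64$.

The excess loss of a minimizer of $\hat R$ is at most twice the supremum in (5). Finally, $\hat g$ minimizes $\hat R$ over $\mathcal P$, because $p^{\hat g}$ is Bayes for $\hat g$. ∎

In the next two proofs $s$ is fixed, so $k\asymp\ell$. Put $\eta=e^{-\ell^2/4}$, which is smaller than every power of $1/n$. By Poisson summation, for large $n$ a $j$-dimensional normal law with covariance $\Sigma\succeq\ell^2I$ satisfies

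$$w_\Sigma\le(1+\eta)^j. \tag{14}$$

**Proof of Proposition 4.** Let $\zeta_1,\zeta_2$ be standard normal in $\mathbb R^k$, independent of each other and of $A$. Put

$$\xi=(\ell\zeta_1,\ \ell A\zeta_1+\sigma\zeta_2),$$

and let $\Omega_0$ be its covariance given $A$. Then $(W'W)^{-1}=t\Omega_0$. The norm bounds follow from this representation and (6), since the entries of $A$ lie in $[0,1]$. They imply

$$\{1-o(1)\}\,t\Omega_0\preceq\Omega\preceq t\Omega_0. \tag{15}$$

The determinant bound follows from

$$\tfrac12\log\det(2\pi e\,t\Omega_0)=k\log t+k\log(2\pi e\ell\sigma)=dU(s).$$

To prove (7), write

$$w_{\Omega_0}(\xi)=\sum_{i\in\mathbb Z^k}\phi_{\ell^2}(\ell\zeta_1+i)\,w_{\sigma^2}(\sigma\zeta_2-Ai).$$

Let $D$ be the term with $i=0$, which does not involve $A$. For $i\ne0$ the vector $Ai$ is uniform modulo 1, so the second factor has mean one over $A$. By (14),

$$\mathbb E\{w_{\Omega_0}(\xi)\mid\zeta_1,\zeta_2\}\le D+(1+\eta)^k. \tag{16}$$

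For a scalar standard normal $\zeta$,

$$\mathbb E\,\phi_{\sigma^2}(\sigma\zeta+j)^\lambda=(2\pi\sigma^2)^{-\lambda/2}(1+\lambda)^{-1/2}\exp\Big\{-\frac{\lambda j^2}{2(1+\lambda)\sigma^2}\Big\}.$$

The same formula holds with $\ell$ in place of $\sigma$. Since $x\mapsto x^\lambda$ is subadditive, $\sigma\asymp1/\ell$ and $2\pi\ell\sigma=e^{\lambda-1}$, we obtain

$$\mathbb ED^\lambda\le\{1+o(1)\}\Big(\frac{e^{\lambda-\lambda^2}}{1+\lambda}\Big)^k\le\{1+o(1)\}e^{-k\lambda^2/2}. \tag{17}$$

*Case $U(s)<1$.* Here $\lambda=U(s)\ge1/\{2(1+s)\}$ and $s/(1+s)>e^{-2}$, so $k\lambda^2/2\ge5\ell$. Apply Jensen's inequality to (16), and use $\log(1+D)\le D^\lambda/\lambda$. This gives

$$\mathbb E_A\int w_{\Omega_0}\log w_{\Omega_0}=\mathbb E\log w_{\Omega_0}(\xi)\le k\eta+\mathbb ED^\lambda/\lambda=O(n^{-5}).$$

The integral is a KL divergence from the uniform law and is nonnegative. By Markov's inequality it is at most $n^{-4}$ with probability tending to one. Since $t>1$, (15) gives $\Omega\succeq\Omega_0$ for large $n$. Adding independent noise cannot increase the divergence from the uniform law, which proves (7).

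*Case $U(s)\ge1$.* Here $\lambda=1$ and $t=(1+1/s)/e\ge e$. By Parseval's identity, the chi-square divergence of $w_\Sigma$ from the uniform law is

$$\chi^2(\Sigma)=\int w_\Sigma^2-1=\sum_{j\ne0}e^{-4\pi^2j'\Sigma j}.$$

By (16) and the first bound in (17), $\mathbb E_A\chi^2(\Omega_0)\le2^{1-k}$. Thus $\chi^2(\Omega_0)\le e^{-k/2}$ with probability tending to one. For large $n$ we have $\Omega\succeq(t/2)\Omega_0$, and $t/2\ge1$. Hence

$$\chi^2(\Omega)\le\{\chi^2(\Omega_0)\}^{t/2}\le e^{-kt/4}\le n^{-4}.$$

The KL divergence is at most the chi-square divergence, which proves (7). ∎

**Proof of Theorem 2.** Fix $A$ with nonzero entries for which (7) holds. Use $K=\lfloor n/d\rfloor$ clusters, each with past design $W$ and future design $W/\sqrt r$. The remaining columns are zero. For large $n$ we have $d\le m$, and $Kd=n-o(n)$. Below, $\mathsf H$ denotes entropy, discrete or differential, and $\mathsf I$ denotes mutual information.

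*Step 1: the priors.* Put $S=\ell^3$ and $J=\lceil\ell^3\rceil$. For $z\in[0,1)$ let $\pi_z$ be the law on $\mathbb Z+z$ with masses

$$\pi_z(u)=\phi_{S^2}(u)\,1\{|u|\le\ell^4\}/N(z).$$

By Poisson summation and Gaussian tail bounds, the normalizer satisfies $(1+\eta)^{-1}\le N(z)\le1+\eta$.

For $\tau\in[0,1)^J$ let $g_\tau$ be the law of $4\ell^4a+u$, where the label $a$ is uniform on $\{1,\dots,J\}$ and $u\mid a\sim\pi_{\tau_a}$. Dividing the effects by $5J\ell^4$, and multiplying the designs by the same number, puts these priors in $\mathcal P$. The column norms become $O(\ell^{17/2})\le L$. This rescaling changes no risk, so we work on the original scale. Write $\boldsymbol a$ for the vector of all labels.

*Step 2: the past hides the shifts.* Condition on the labels of one cluster and subtract their contribution. The observation becomes $x=Wu+\epsilon$, where the coordinates $u_j\sim\pi_{z_j}$ are independent, for some $z\in[0,1)^d$. Let $p$ be the density of $x$. Let $q$ be the $N(0,I+S^2WW')$ density, which does not depend on $z$.

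With $\mu(x)=\Omega W'x$, completing the square gives

$$\phi_{S^2}(u)\,\phi(x-Wu)=q(x)\,\phi_\Omega(u-\mu(x)). \tag{18}$$

Put $\xi=u-\mu(x)$. Summing (18) over $\mathbb Z^d+z$ shows that

$$p(x)/q(x)\le(1+\eta)^dw_\Omega(\xi).$$

Under $q$, the vector $\mu(x)$ is normal with covariance $S^2I-\Omega\succeq\ell^2I$. Hence, for every $\psi\ge0$,

$$\mathbb E\psi(\xi)\le(1+\eta)^d\int q(x)\sum_{u\in\mathbb Z^d+z}(\psi\phi_\Omega)(u-\mu(x))\,dx\le(1+\eta)^{2d}\int\psi\phi_\Omega. \tag{19}$$

The last step uses (14) and the periodicity of the sum in $\mu(x)$.

Since $-w\log w\le1-w$, Pinsker's inequality and (7) give $\int w_\Omega(\log w_\Omega)_+\le n^{-4}+n^{-2}$. Taking $\psi=(\log w_\Omega)_+$ in (19), we conclude that, uniformly in $z$,

$$\mathrm{KL}(p\,\|\,q)=O(n^{-2}). \tag{20}$$

*Step 3: the oracle has small risk.* By (18), the posterior mass of the true $u$ is at least $(1+\eta)^{-d}\phi_\Omega(\xi)\,q(x)/p(x)$. Apply (19) with $\psi(\xi)=\xi'\Omega^{-1}\xi$, and use (20) and Proposition 4. This gives

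$$\mathsf H(u\mid x)\le d\eta+\mathrm{KL}(p\,\|\,q)+\tfrac12\log\det(2\pi\Omega)+\tfrac d2(1+\eta)^{2d}\le dU(s)+o(1).$$

The labels can be recovered from $X_b$. Each coordinate of $W^{-1}X_b-\gamma_b$ is normal with standard deviation $O(\ell^2)$, while the label centers are $4\ell^4$ apart and $|u_j|\le\ell^4$. Choosing the nearest center therefore errs with probability at most $\eta$. By Fano's inequality, the labels of the cluster have conditional entropy $o(d)$ given $X_b$. Under $g_\tau$, uniformly in $\tau$,

$$R(g_\tau,p^{g_\tau})=\sum_b\mathsf I(\gamma_b;Y_b\mid X_b)\le\sum_b\mathsf H(\gamma_b\mid X_b)\le n\{U(s)+o(1)\}.$$

*Step 4: averaging over the shifts.* If $z$ is uniform on $[0,1)$, a draw from $\pi_z$ has the Lebesgue density

$$\bar\pi(u)=\phi_{S^2}(u)\,1\{|u|\le\ell^4\}/N(u\bmod1)\le(1+\eta)\phi_{S^2}(u).$$

Its second moment lies between $\{1-o(1)\}S^2$ and $(1+\eta)S^2$. Its entropy is therefore at least $\frac12\log(2\pi eS^2)-o(1)$.

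Let $u$ have $d$ independent coordinates with this density, and let $x=Wu+\epsilon$ and $y=Wu/\sqrt r+\tilde\epsilon$. The least squares error based on $(x,y)$ is normal with covariance $\{(1+1/r)W'W\}^{-1}$, and its entropy bounds $\mathsf H(u\mid x,y)$. Thus

$$\mathsf I(u;x,y)\ge\tfrac12\log\det\{(1+1/r)S^2W'W\}-o(d).$$

The Gaussian maximum entropy bound gives $\mathsf I(u;x)\le\frac12\log\det\{I+(1+\eta)S^2W'W\}$. Subtracting, and using $\|W^{-1}\|=o(S)$, we obtain

$$\mathsf I(u;y\mid x)\ge d\{U(r)-o(1)\}. \tag{21}$$

*Step 5: cluster-wise rules.* Draw $\tau$ uniformly from $[0,1)^J$. Revealing the labels can only lower the Bayes risk of each factor. So every cluster-wise prde satisfies

$$\int R(g_\tau,\hat p)\,d\tau\ge\sum_b\mathsf I(\gamma_b;Y_b\mid X,\boldsymbol a)=\sum_b\big\{\mathsf I(\gamma_b;Y_b\mid X_b,\boldsymbol a)-\mathsf I(Y_b;X_{-b}\mid X_b,\boldsymbol a)\big\},$$

where $X_{-b}$ denotes the past data of the other clusters.

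The labels within a cluster are distinct with probability at least $1-d^2/J=1-o(1)$. In that case the shifts of its coordinates are independent and uniform. By (21), the first term in braces is at least $d\{U(r)-o(1)\}$.

The clusters are independent given $(\tau,\boldsymbol a)$. The second term is therefore at most $\mathsf I(\tau;X_{-b}\mid\boldsymbol a)$. By (20) this is $O(Kn^{-2})$, because $q$ does not depend on $\tau$. Summing over $b$ completes the proof of (a).

*Step 6: risk estimation.* Let $h=g_0$, the prior with $\tau=0$, and let $\bar g=\int g_\tau\,d\tau$. Step 3 gives $R(g_0,p^h)\le n\{U(s)+o(1)\}$. When the effects are i.i.d. from $\bar g$, the $u_j$ are i.i.d. from $\bar\pi$ and independent of the labels. Revealing the labels and applying (21) gives $R(\bar g,p^h)\ge n\{U(r)-o(1)\}$.

Under $\bar g$, the density of a centered cluster is at most $(1+\eta)^dq$, so (20) holds for it as well. By Pinsker's inequality and the triangle inequality, the laws of $X$ under $g_0$ and $\bar g$ are within $O(n^{-1/2})$ in total variation.

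By convexity of KL divergence and the bound $\ell^9$ on the rescaled column norms, all three targets in (b) lie in $[0,\,2Kd^2\ell^{18}/r]$. This interval has length $n^{1+o(1)}$. Truncating $T$ to it cannot increase the error, and after truncation $|\mathbb E_{g_0}T-\mathbb E_{\bar g}T|=o(n)$. Each target has mean $R(g,p^h)$ under $g$. The two mean absolute errors therefore sum to at least

$$R(\bar g,p^h)-R(g_0,p^h)-o(n)\ge n\{U(r)-U(s)-o(1)\}.$$

This proves (b). ∎

**Proof of Theorem 3.** We use the identity

$$U(s)=\operatorname{arcsinh}\frac1{2\sqrt{s(1+s)}} .$$

*Lower bound.* For $0<\kappa<\infty$, choose $s$ with $s(1+s)=\kappa/676$. If $s>r$, apply Theorem 2(a). If $s\le r$, or if $\kappa=0$, the claimed bound is zero. For $\kappa=\infty$, apply Theorem 2(a) with each fixed $s>r$ and then let $s\to\infty$.

*Upper bound.* The case $\kappa=\infty$ follows from (4), and the case $\kappa=0$ from Theorem 1. Otherwise choose $s$ with $s(1+s)=289\kappa$, so that $m\le s(1+s)\ell/280$ for large $n$. If $s\le r$, Theorem 1 gives $V_n\to0$.

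Suppose that $s>r$, and put $\rho=r/s$. Consider hypothetical observations

$$Y^{(1)}\sim N(\sqrt\rho\,\tilde Z\gamma,I),\qquad Y^{(2)}\sim N(\sqrt{1-\rho}\,\tilde Z\gamma,I),$$

independent of each other and of $X$ given $\gamma$. Then $\sqrt\rho\,Y^{(1)}+\sqrt{1-\rho}\,Y^{(2)}$ has the law of $Y$.

Predict $Y^{(1)}$ by $p^{\hat g}$, and predict $Y^{(2)}$ given $(X,Y^{(1)})$ by the uniform prior rule. Let $\hat p$ be the induced density of the linear combination above. It depends only on $X$ and is cluster-wise. By data processing and the chain rule, its risk is at most the sum of the risks of the two stages.

The design $(Z,\sqrt\rho\,\tilde Z)$ belongs to $\mathcal D_n(m,L,s)$. By Theorem 1, the first stage has risk at most

$$\mathsf I(\gamma;Y^{(1)}\mid X)+o(n)\le\mathsf I(\gamma;Y\mid X)+o(n)=R(g,p^g)+o(n).$$

Let $x_i\in[0,1/r]$ be the eigenvalues of $\tilde Z'\tilde Z$ relative to $Z'Z$ on the range of the latter. There are at most $n$ of them. By the determinant formula in (4), the second stage has risk

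$$\frac12\sum_i\log\frac{1+x_i}{1+\rho x_i}\le n\{U(r)-U(s)\},$$

since each summand increases in $x_i$. Hence $\limsup_nV_n\le U(r)-U(s)$, as claimed. ∎

## References

L. D. Brown, G. Mukherjee, and A. Weinstein. Empirical Bayes estimates for a two-way cross-classified model. *The Annals of Statistics*, 46, 2018.

Z. Fan, Y. Shen, H. Wang, and Y. Wu. Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771, 2026.

W. Gautschi. *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press, 2004.

E. I. George, F. Liang, and X. Xu. Improved minimax predictive densities under Kullback–Leibler loss. *The Annals of Statistics*, 34:78–91, 2006.

E. George, G. Mukherjee, and K. Yano. Optimal shrinkage estimation of predictive densities under α-divergences. *Bayesian Analysis*, 16:1139–1155, 2021.

S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, 29:1233–1263, 2001.

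Q. Han and C.-H. Zhang. Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596, 2026.

M. Hayashi. Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Transactions on Information Theory*, 57:3989–4001, 2011.

N. Ignatiadis and S. Kankanala. Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115, 2026.

F. Komaki. A shrinkage predictive distribution for multivariate normal observables. *Biometrika*, 88:859–864, 2001.

S. G. Krein and O. I. Prozorovskaya. Analytic semigroups and incorrect problems for evolutionary equations. *Doklady Akademii Nauk SSSR*, 133, 1960.

J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. *Journal of the American Statistical Association*, 120, 2025.

H.-A. Loeliger. Averaging bounds for lattices and linear codes. *IEEE Transactions on Information Theory*, 43:1767–1773, 1997.

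L. Luzzi, C. Ling, and M. R. Bloch. Optimal rate-limited secret key generation from Gaussian sources using lattices. *IEEE Transactions on Information Theory*, 69, 2023. arXiv:2206.10443.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37:267–302, 2007.

G. Mukherjee and K. Yano. Predictive inference in linear mixed models. Manuscript, July 2025.

A. Sarkar, G. Mukherjee, and K. Yano. Empirical Bayes predictive density estimation under covariate shift in large imbalanced linear mixed models. arXiv:2603.27984, 2026.

X. Xie, S. Kou, and L. D. Brown. SURE estimates for a heteroscedastic hierarchical model. *Journal of the American Statistical Association*, 107:1465–1479, 2012.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27:1564–1599, 1999.
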